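\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\gain}{\mathcal{G}^*}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\muP}{\hat{\mu}_{P,n}}
\newcommand{\muQ}{\hat{\mu}_{Q,m}}

\begin{document}

\title{A Distribution-Free Stein Effect in Test-Time Adaptation\\ of Batch Normalization Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Test-time adaptation (TTA) of Batch Normalization (BN) blends the mean of a test batch with a stored training mean.
We ask whether a rule computed from the data can beat the test mean for every shift.
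For Gaussian activations, the James--Stein theorem says that it can.
We prove this for arbitrary distributions with finite variance, under a condition on the spectrum of the unknown covariance alone.
When the effective rank $r$ exceeds a universal constant, an explicit estimator strictly dominates the test mean for every batch of at least three samples, and it secures a fraction $1-O(r^{-1/2})$ of the gain of the best blend.
For large batches, strict domination holds as soon as a fixed share of the variance lies outside the two leading principal components.
Stein's critical dimension three therefore persists without normality, symmetry, a known scale or higher moments.
Two samples never suffice, and the spectral condition cannot be dropped.
The main obstruction is skewness, which defeats the usual scalar weights and which we cancel by a matrix correction.
We also show that the uncorrected weight satisfies the classical Gaussian oracle inequality under every distribution with finite variance.
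\end{abstract}

\section{Introduction}
Batch Normalization (BN)~\cite{ioffe} standardizes the activations of a neural network with statistics recorded during training.
Under distribution shift these statistics become biased, and test-time adaptation (TTA) replaces them with the statistics of the incoming batch~\cite{li}.
A test batch is often small, so the two sources are commonly blended~\cite{schneider,lim}.
Kimura~\cite{kimura} studied this blend by higher-order asymptotics and proposed a weight that accounts for shift, variance and skewness.
That weight involves the unknown shift.
What remains to be decided is whether a feasible rule can guarantee an improvement over the test batch alone, and how skewness affects the answer.

For Gaussian data, the answer is Stein's phenomenon: from dimension three on, shrinkage toward an independent target improves the sample mean whatever the bias of the target~\cite{stein56,james,bock,green}.
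Its extensions need substantial knowledge of the noise.
They assume a known location family~\cite{brown}, bounds on fourth moments~\cite{james,shinozaki}, an approximate symmetry~\cite{evans}, or control of a Stein kernel or a zero-bias coupling~\cite{fathi}.
A single rule works for all jointly spherical samples~\cite{cellier}, but an i.i.d.\ sample is jointly spherical only if it is Gaussian.
For nonparametric models, estimated weights are known to approach the best weight asymptotically, or up to a remainder under boundedness or moment assumptions~\cite{wang,muandet,blanchard}; see~\cite{chaisemartin,oberst,armstrong} for scalar parameters.
These guarantees allow the blend to lose to the sample mean.
In fact, the sample mean is admissible when all distributions are allowed~\cite{meeden}.

This paper shows that a condition on the covariance spectrum is enough to restore Stein's phenomenon in full.
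We construct estimators that strictly improve on the sample mean, at a fixed sample size, simultaneously for all means, all scales and all distributional shapes.
To our knowledge, no such result was available under second moments alone.
Two effects absent from the Gaussian theory have to be overcome.
Skewness correlates the estimated weight with the error of the test mean, and for large shifts this outweighs the whole benefit of shrinkage.
In addition, most of the variance may come from values so rare that a typical batch looks one-dimensional.
We remove the first effect by an algebraic identity, and we obtain a compensating gain from the batches in which the rare values do occur.

\subsection{Practical Relevance of Theoretical Results}
Activations are often skewed, sparse and dependent across channels, and all of this is allowed below.
Theorem~\ref{thm:oracle} bounds the cost of estimating the blending weight by about four times the variance of the test mean along a single principal direction.
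Proposition~\ref{prp:scalar} explains why this rule can nevertheless be worse than not blending.
Theorem~\ref{thm:wide} repairs it for wide layers and small batches, with no tuning parameter and no training information beyond the stored mean.
Theorem~\ref{thm:three} and Proposition~\ref{prp:necessity} identify how few dimensions and how few samples can support such a guarantee.

\section{Preliminary}
Let $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_m\sim Q$ be independent activations in $\R^d$, with means $\mu_P,\mu_Q$ and covariance matrices $\Sigma_P$ and $\Sigma_Q\ne0$.
No moment beyond the second is assumed.
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm, and we use the convention $0/0=0$.
Put
\begin{align*}
 \muP=\frac1n\sum_{i=1}^nX_i,\quad \muQ=\frac1m\sum_{j=1}^mY_j,\quad
 y=\muQ-\muP,\quad \Delta_\mu=\mu_Q-\mu_P.
\end{align*}
An adapted BN layer centers its input at an estimate $\delta$ of $\mu_Q$, whose risk is $\risk(\delta)=\E|\delta-\mu_Q|^2$.
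The test mean has risk $v=\tr\Sigma_Q/m$.
For a deterministic weight $\lambda$, the blend $\mu_{\rm TTA}(\lambda)=\lambda\muP+(1-\lambda)\muQ=\muQ-\lambda y$ has risk exactly
$\lambda^2(|\Delta_\mu|^2+\tr\Sigma_P/n)+(1-\lambda)^2v$.
The minimum is $v-\gain$ and is attained at $\lambda^*$, where
\begin{align}
 \lambda^*=\frac{v}{|\Delta_\mu|^2+\tr\Sigma_P/n+v}=\frac{v}{\E|y|^2},\qquad \gain=\lambda^*v. \label{eq:oracle}
\end{align}
We call $\gain$ the oracle gain.
For $d=1$, the weight $\lambda^*$ is that of~\cite{kimura} without its skewness terms.
The exact risk of a deterministic blend contains no such terms; skewness enters only once the weight is estimated.

For a positive semidefinite matrix $M$, let $\tau(M)$ be the sum of its eigenvalues after the two largest have been removed.
We measure the width of a layer by
\begin{align*}
 r(Q)=\frac{\tr\Sigma_Q}{\|\Sigma_Q\|},\qquad
 \varepsilon(Q)=\frac{\tau(\Sigma_Q)}{\tr\Sigma_Q}\ \ge\ 1-\frac{2}{r(Q)}.
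\end{align*}
The first quantity is the effective rank.
Neither restricts the mean, the scale or the tails of $Q$.

\section{Main Results}
We begin with the direct estimate of $\lambda^*$ and with the effect of skewness on it.
The two domination theorems follow.
All proofs are in Appendix~\ref{app:proofs}.

\subsection{Oracle Inequality for BN TTA}
Estimating the numerator and the denominator of $\lambda^*$ without bias leads to the positive-part Stein weight
\begin{align}
 \hat\lambda=\frac{\hat v}{\max\{|y|^2,\hat v\}},\qquad \hat v=\frac{1}{m(m-1)}\sum_{j=1}^m|Y_j-\muQ|^2. \label{eq:plugin}
\end{align}
\begin{theorem}\label{thm:oracle}
For all $m\ge2$ and all $P,Q$ with finite second moments,
\begin{align*}
 \risk\bigl(\mu_{\rm TTA}(\hat\lambda)\bigr)\le v-\gain+\frac{m^2}{\lfloor m^2/4\rfloor}\cdot\frac{\|\Sigma_Q\|}{m}.
\end{align*}
The factor $m^2/\lfloor m^2/4\rfloor$ equals $4$ for even $m$ and never exceeds $9/2$.
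\end{theorem}
With the constant $4$, this is the classical oracle inequality for Gaussian noise with known scalar covariance~\cite[Chapter~3]{tsybakov}.
Thus neither normality nor knowledge of the covariance is needed for it.
It does not imply domination, because $\gain$ tends to zero as the shift grows while the remainder stays fixed.

\subsection{Skewness Obstruction for BN TTA}
Let $P$ be the point mass at the origin, and let $Q$ be a fixed bounded distribution translated by $tu$, where $|u|=1$.
As $t\to\infty$, the weight in Eq.~\eqref{eq:plugin} satisfies
\begin{align}
 \risk\bigl(\mu_{\rm TTA}(\hat\lambda)\bigr)=v-\frac{2\ip{\kappa_{3,Q}}{u}}{m^2t}+O(t^{-2}),\qquad
 \kappa_{3,Q}=\E\bigl[|Y-\mu_Q|^2(Y-\mu_Q)\bigr]. \label{eq:skew}
\end{align}
The oracle gain is only of order $t^{-2}$.
Hence, whenever $\kappa_{3,Q}\ne0$, blending is harmful for some shifts, however wide the layer is.
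Correcting the numerator of the weight by a statistic of the test residuals does not help.
\begin{proposition}\label{prp:scalar}
Let $P$ be the point mass at the origin and let $1\le r<d$.
Let $\lambda(Y_1,\dots,Y_m)$ be a scalar weight such that
\begin{align*}
 \lim_{t\to\infty}t^2\lambda(z_1+tu,\dots,z_m+tu)=a(z_1,\dots,z_m)
\end{align*}
for every batch $z$ and every unit vector $u$, where $a\ge0$ vanishes on constant batches but not identically.
Then $\risk(\mu_{\rm TTA}(\lambda))>v$ for some finitely supported $Q$ with $r(Q)\ge r$.
\end{proposition}
The reason is that no nonzero scalar measure of spread is uncorrelated with the sample mean under all distributions.
A matrix measure of spread can be.
For $z=(z_1,\dots,z_m)\in(\R^d)^m$, define
\begin{align*}
 T(z)=\sum_{j=1}^m\bigl(|z_j|^2I-z_jz_j^\top\bigr).
\end{align*}
\begin{lemma}\label{lem:identity}
Let $e_j=(Y_j-\muQ)/m$, $x_j=(Y_j-\mu_Q)/m$ and $S=\muQ-\mu_Q$.
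Then
\begin{align*}
 T(e)S=T(x)S=\sum_{i\ne j}\bigl(|x_i|^2I-x_ix_i^\top\bigr)x_j .
\end{align*}
In particular, $\E[T(e)S]=0$ for every $Q$ with finite second moments.
\end{lemma}
The matrix $T$ is the inertia tensor of the batch, known in geometry as the first Newton transformation of the scatter matrix~\cite{reilly}.
Both estimators below use a matrix of this form in place of $\hat v$.

\subsection{Uniform Improvement for BN TTA in Wide Layers}
Let $m\ge3$.
Split the test batch into $k$ blocks, using $k=m$ singletons if $m\le7$, and $k=3$ blocks whose sizes differ by at most one if $m\ge8$.
Let $a_i$ be the fraction of the batch in block $i$.
Let $U_i$ be the average of $Y_l-\muP$ over block $i$, and let $U_{ij}$ be its average outside blocks $i$ and $j$.
For $i\ne j$ put
\begin{align*}
 D_{ij}=U_i-U_j,\qquad c_{ij}=\frac{1}{k-2}\Bigl(a_i^2+a_j^2-\frac{1}{k-1}\sum_{l=1}^ka_l^2\Bigr).
\end{align*}
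For three equal blocks, $c_{ij}=1/18$.
Define
\begin{align}
 \tilde v&=\sum_{i<j}c_{ij}|D_{ij}|^2,\qquad h=\sum_{i<j}c_{ij}\ip{D_{ij}}{U_{ij}}D_{ij},\nonumber\\
 \hat\mu_{\rm skew}&=\muQ-\frac{\tilde v\,y-h}{\max\{|y|^2,\ |y-h/\tilde v|^2,\ \tilde v\}}. \label{eq:wide}
\end{align}
Without $h$, this is a blend of the type in Eq.~\eqref{eq:plugin}.
The vector $h$ is the skewness correction.
\begin{theorem}\label{thm:wide}
There is a universal constant $C_0$ with the following property.
For all $m\ge3$, all $n$ and $d$, and all $P,Q$ with finite second moments and $r(Q)>C_0^2$,
\begin{align*}
 \risk(\hat\mu_{\rm skew})\le v-\Bigl(1-\frac{C_0}{\sqrt{r(Q)}}\Bigr)\gain<\risk(\muQ).
\end{align*}
\end{theorem}
The loss relative to the oracle is now a fraction of the oracle gain.
It therefore stays below that gain even when the shift is arbitrarily large.
\begin{remark}
The correction does not estimate $\kappa_{3,Q}$, which need not exist.
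Given the training sample, $h$ is an unbiased estimate of $\Sigma_Q(\mu_Q-\muP)/m$.
Its purpose is to reproduce the correlation of $\tilde v\,y$ with the error of the test mean, so that the two cancel to leading order.
\end{remark}
\begin{remark}
By convexity of the loss, the bound continues to hold if $\hat\mu_{\rm skew}$ is averaged over several splits of the batch.
\end{remark}

\subsection{Critical Dimension and Batch Size for BN TTA}
Theorem~\ref{thm:wide} requires the effective rank to exceed a constant.
We now reach Stein's own threshold.
For $\eta\in(0,1]$, let
\begin{align*}
 A=\exp(\eta^{-2})-1,\qquad f(\rho)=\eta^2\log^2\bigl(1+A\sqrt\rho\bigr),\quad 0\le\rho\le1.
\end{align*}
For $z\in(\R^d)^m$, put $V(z)=\sum_j|z_j|^2$, $N(z)=\sum_j|z_j|^2z_j/V(z)$ and
\begin{align}
 \Psi(y,z)=\frac{T(z)\,y}{|y|^2+V(z)}+f\Bigl(\frac{V(z)}{|y|^2+V(z)}\Bigr)N(z). \label{eq:psi}
\end{align}
\begin{theorem}\label{thm:three}
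For every $\varepsilon\in(0,1)$ there are $\eta,\theta,c_\varepsilon>0$ and $m_0$, depending only on $\varepsilon$, with the following property.
For all $m\ge m_0$, all $n$ and $d$, and all $P,Q$ with finite second moments and $\varepsilon(Q)\ge\varepsilon$,
\begin{align*}
 \risk\bigl(\muQ-\theta\,\Psi(y,e)\bigr)\le v-c_\varepsilon\gain<\risk(\muQ),
\end{align*}
where $e_j=(Y_j-\muQ)/m$.
\end{theorem}
Take $\varepsilon=1/3$.
Beyond a universal sample size, one rule then strictly dominates the sample mean over all distributions with covariance proportional to the identity, in every dimension $d\ge3$.
More generally, the theorem covers the class $r(Q)\ge r$ for each $r>2$.
\begin{remark}
The sample size $m_0$ does not depend on $Q$, and the central limit theorem is not uniform over this class.
At every $m$, the class contains distributions whose batch mean is far from Gaussian.
The first term of Eq.~\eqref{eq:psi} supplies the gain when the batch mean is nearly Gaussian.
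The second term downweights large residuals and supplies the gain otherwise.
The slow variation of $f$ keeps the two terms from interfering.
\end{remark}
The hypotheses of the two theorems are needed in the following sense.
\begin{proposition}\label{prp:necessity}
Fix $P$ and $n$.
In each of the following cases, an estimator whose risk is at most $v$ throughout the class has risk equal to $v$ throughout the class.
\begin{enumerate}
 \item[(a)] $m\le2$, and the class consists of all $Q$ with $r(Q)\ge r$, for any fixed $r<d$.
 \item[(b)] $m$ and $d$ are arbitrary, and the class consists of all $Q$ with nonsingular covariance.
 \item[(c)] $d\le2$, and the class consists of the Gaussian distributions with covariance $I$.
\end{enumerate}
\end{proposition}
By (a) and Theorem~\ref{thm:wide}, three samples are necessary and sufficient in a wide layer.
By (b), the share $\varepsilon$ in Theorem~\ref{thm:three} cannot be replaced by a rank condition.
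By (c), the dimension cannot be lowered.
Part (c) is classical~\cite{stein56,james}, and (b) is the stepwise Bayes argument used in~\cite{meeden}.

\section{Concluding Remarks}
\subsection{Verification by Existing Empirical Observations}
Experiments on corrupted images report that mixing training and test statistics is most useful for small batches~\cite{schneider,lim}.
This agrees with Eq.~\eqref{eq:oracle}, in which the oracle gain increases with the variance of the test mean.
Theorem~\ref{thm:wide} shows that a wide layer can realize nearly all of this gain without knowing the shift.
Those experiments measure prediction error, whereas our results concern the error of the BN statistic, and we have not evaluated the corrected rule on trained networks.

\subsection{Broader Implications}
Since the shape of $Q$ is unrestricted, the results apply to any square-integrable feature vector whose covariance meets the spectral condition.
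Examples are the activations together with their squares, which determine both BN statistics, and the outer products used by whitening layers.
Taking $P$ to be a point mass gives statements about the ordinary sample mean, with any fixed shrinkage target.

\subsection{Conclusion}
Stein's phenomenon holds for i.i.d.\ samples from arbitrary distributions with finite variance, under a condition on the covariance spectrum alone.
Skewness rules out the usual scalar weights, and a matrix correction removes its effect.
The constants $C_0$ and $m_0$ have not been optimized.
Our proof gives $m_0\le\exp(C\varepsilon^{-4})$, so Theorem~\ref{thm:three} is an inadmissibility result and not a practical prescription.
The smallest batch size that suffices in dimension three remains open.

\appendix
\section{Proofs}\label{app:proofs}
The letters $C$ and $c$ denote positive universal constants that may change from line to line.
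For the three theorems, we condition on the training sample and translate so that $\muP=0$.
Then $y$ is the test mean, and we write
\begin{align*}
 \mu=\E y,\quad S=y-\mu,\quad w=\|\Sigma_Q\|/m,\quad B=|\mu|^2+v.
\end{align*}
The estimator $y-g$ has risk $v-\Gamma(g)$, where
\begin{align*}
 \Gamma(g)=\E\bigl[2\ip{g}{S}-|g|^2\bigr].
\end{align*}
The average of $B$ over the training sample is the denominator in Eq.~\eqref{eq:oracle}.
By Jensen's inequality, the average of $v^2/B$ is at least $\gain$.
It therefore suffices to prove each theorem conditionally, with $v^2/B$ in place of $\gain$.

\begin{proof}[Proof for Theorem~\ref{thm:oracle}]
Put $b=\max\{|y|^2,\hat v\}$, $\zeta=\ip yS-\hat v$ and $\varphi(\lambda)=\lambda^2|y|^2-2\lambda\hat v$.
The loss of the weight $\lambda$ is
\begin{align*}
 \ell(\lambda)=|S-\lambda y|^2=|S|^2+\varphi(\lambda)-2\lambda\zeta.
\end{align*}
For $\lambda\in[0,1]$ we have $\varphi(\lambda)-\varphi(\hat\lambda)\ge b(\lambda-\hat\lambda)^2$.
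This is an equality if $|y|^2\ge\hat v$.
Otherwise $\hat\lambda=1$, and the left side is $(1-\lambda)(2\hat v-(1+\lambda)|y|^2)\ge(1-\lambda)^2\hat v$.
Hence
\begin{align}
 \ell(\hat\lambda)\le\ell(\lambda)-b(\hat\lambda-\lambda)^2-2(\hat\lambda-\lambda)\zeta\le\ell(\lambda)+\zeta^2/b. \label{eq:basic}
\end{align}
Let $J$ be a uniformly random subset of $\{1,\dots,m\}$ of size $k=\lfloor m/2\rfloor$, and let $y_J$ and $y_{J^c}$ be the means over $J$ and its complement.
The variance formula for sampling without replacement gives
\begin{align*}
 \E_J|y_J|^2=|y|^2+\frac{m-k}{k}\hat v\le\frac mk\,b,\qquad \E_J\ip{y_J}{y_{J^c}}=|y|^2-\hat v.
\end{align*}
Thus $\zeta=\E_J\ip{y_J}{y_{J^c}-\mu}$, and the Cauchy--Schwarz inequality yields
\begin{align*}
 \frac{\zeta^2}{b}\le\frac mk\,\E_J\Bigl\langle\frac{y_J}{|y_J|},\,y_{J^c}-\mu\Bigr\rangle^2 .
\end{align*}
For fixed $J$ the two vectors are independent, so the expected square is at most $\|\Sigma_Q\|/(m-k)$.
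Now take expectations in Eq.~\eqref{eq:basic} with $\lambda=v/B$, for which $\E\ell(\lambda)=v-v^2/B$, and note that $k(m-k)=\lfloor m^2/4\rfloor$.
\end{proof}

\begin{proof}[Proof for Proposition~\ref{prp:scalar} and Eq.~\eqref{eq:skew}]
Translate a finitely supported $Q$ by $tu$.
This changes neither $r(Q)$ nor the law of $S$, and
\begin{align*}
 \Gamma(\lambda y)=\E\bigl[2\lambda\ip yS-\lambda^2|y|^2\bigr]=\frac2t\ip{u}{\E_Q[aS]}+o(1/t).
\end{align*}
For the weight in Eq.~\eqref{eq:plugin} and any bounded $Q$, the same expansion holds with $a=\hat v$ and remainder $O(t^{-2})$.
Since $\E[\hat vS]=\kappa_{3,Q}/m^2$, this gives Eq.~\eqref{eq:skew}.

Suppose the proposition fails.
Then $\E_Q[aS]=0$ for every finitely supported $Q$ with $r(Q)\ge r$.
Take any finite set $F$ containing the $2d$ signed coordinate vectors.
The distributions on $F$ with $r(Q)>r$ form a nonempty relatively open subset of the simplex, and $\E_Q[aS]$ is a polynomial in the probabilities.
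It therefore vanishes for every $Q$ on $F$.

Let $Q_\vartheta$ give the point $z\in F$ a mass proportional to $\exp\ip{\vartheta}{z}$.
Then $\nabla_\vartheta\E_{Q_\vartheta}a=m\E_{Q_\vartheta}[aS]=0$.
As $\vartheta\to\infty$ along a generic ray, $Q_\vartheta$ tends to a point mass, under which $a=0$.
Hence $\E_{Q_0}a=0$, so $a$ vanishes on $F^m$.
Since $F$ can contain any given batch, $a\equiv0$, a contradiction.
\end{proof}

\begin{proof}[Proof for Lemma~\ref{lem:identity}]
We have $S=\sum_jx_j$ and $e_j=x_j-S/m$, so $T(e)=T(x)-(|S|^2I-SS^\top)/m$.
Both equalities follow from $(|z|^2I-zz^\top)z=0$.
Each summand is integrable and has mean zero by independence.
\end{proof}

\begin{proof}[Proof for Theorem~\ref{thm:wide}]
The block sizes were chosen so that
\begin{align*}
 k\le7,\qquad a_i\ge1/7,\qquad 1/300\le c_{ij}\le1,\qquad \sum_{j\ne i}c_{ij}=a_i^2.
\end{align*}
Indeed, $c_{ij}=1/(m^2(m-1))$ for singletons, and $c_{ij}=(a_i^2+a_j^2-a_l^2)/2\ge1/100$ for three blocks $i,j,l$ when $m\ge8$.

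Let $b$ be the denominator in Eq.~\eqref{eq:wide}, let $g=(\tilde vy-h)/b$, and write $r=r(Q)=v/w$.
The vectors $\xi_i=U_i-\mu$ are independent and centered, their covariances have norm at most $7w$, and $S=\sum_ia_i\xi_i$.
Write $\mu=|\mu|u$ with $|u|=1$, and put $t_i=\ip{\xi_i}{u}$ and
\begin{align*}
 V=\sum_ia_i^2|\xi_i|^2,\qquad \beta=|\mu|^2+V,\qquad
 \gamma=\sum_{i<j}|\ip{\xi_i}{\xi_j}|,\qquad Z=\gamma+\sum_{i\ne j}|\xi_i||t_j|.
\end{align*}
Then $\E\tilde v=\E V=v$, and both $\tilde v$ and $|S|^2$ differ from $V$ by at most $C\gamma\le CV$.
In each term of $Z$, we bound $\beta$ below by $|\mu|^2+a_i^2|\xi_i|^2$ and integrate $\xi_j$ first.
By concavity of $s\mapsto s/(|\mu|^2+s)$, this gives
\begin{align}
 \E\frac{Z^2}{\beta}\le Cw\sum_i\E\frac{a_i^2|\xi_i|^2}{|\mu|^2+a_i^2|\xi_i|^2}\le\frac{Cwv}{B}=\frac Cr\cdot\frac{v^2}{B}. \label{eq:Z}
\end{align}

\emph{Step 1: the denominator.}
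Suppose $\tilde v>0$.
Let $\Pi_{ij}$ be the orthogonal projection onto the span of $D_{ij}$, and let $p_{ij}=c_{ij}|D_{ij}|^2/\tilde v$.
Then $y-h/\tilde v=\sum_{i<j}p_{ij}(y-\Pi_{ij}U_{ij})$ is a convex combination, so
\begin{align*}
 |y-h/\tilde v|^2\le|y|^2+2\sum_{i<j}p_{ij}\ip{U_{ij}-y}{\Pi_{ij}U_{ij}}\le|y|^2+C\sum_{i<j}|\ip{D_{ij}}{U_{ij}}|.
\end{align*}
The last step uses $|D_{ij}|+|U_{ij}-y|\le C\sqrt{\tilde v}$.
Also $\tilde v-|y|^2\le C\gamma+2|\ip\mu S|$.
Therefore, including the trivial case $\tilde v=0$,
\begin{align*}
 0\le b-|y|^2\le C\Bigl(\gamma+|\ip\mu S|+\sum_{i<j}|\ip{D_{ij}}{U_{ij}}|\Bigr).
\end{align*}
Each inner product on the right is at most $C\sqrt{\beta V}$ in absolute value.
Each also pairs a centered vector whose covariance has norm at most $Cw$ with an independent vector whose second moment is at most $CB$.
Consequently,
\begin{align}
 |b-\beta|\le C\sqrt{\beta V},\qquad b\le C\beta,\qquad \E b\le B+C\sqrt{wB}\le B(1+C/\sqrt r). \label{eq:b}
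\end{align}

\emph{Step 2: cancellation of skewness.}
The definition of $b$ gives $|g|^2\le\tilde v^2/b\le\tilde v$.
Write $\ip gS=(\tilde v^2+R)/b$ and $M=\E[\tilde v^2/b]$.
Then
\begin{align}
 \Gamma(g)\ge M+2\E[R/b]. \label{eq:gainM}
\end{align}
Here $R=R_1+R_2$, where
\begin{align*}
 R_1&=\sum_{i<j}c_{ij}\bigl(|D_{ij}|^2\ip\mu S-\ip{D_{ij}}{\mu}\ip{D_{ij}}{S}\bigr),\\
 R_2&=\tilde v(|S|^2-\tilde v)-\sum_{i<j}c_{ij}\ip{D_{ij}}{U_{ij}-\mu}\ip{D_{ij}}{S}.
\end{align*}
Since $U_{ij}$ does not involve blocks $i$ and $j$, we have $|R_2|\le CV\gamma$.
The term $R_1$ is a linear combination, with bounded coefficients, of monomials $|\mu|\ip{\xi_i}{\xi_j}t_l$.
The monomial with $i=j=l$ has coefficient $a_i^3-a_i^3=0$.

Every remaining monomial $K$ has an index $p$ that occurs exactly once: take $p=l$ if $i=j$, and $p\in\{i,j\}\setminus\{l\}$ otherwise.
Put $V_p=V-a_p^2|\xi_p|^2$ and $\beta_p=|\mu|^2+V_p$.
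In both cases
\begin{align*}
 |K|\le C|\mu|\sqrt{V_p}\,Z\le C\beta_pZ.
\end{align*}
If $\mu=0$, then $K=0$.
Otherwise $K/\beta_p$ is integrable and linear in $\xi_p$, so it has mean zero.
Since $|K/\beta-K/\beta_p|\le CVZ/\beta$, we obtain
\begin{align}
 |R|\le C\sqrt{\beta V}\,Z,\qquad \bigl|\E[R/\beta]\bigr|\le C\E[VZ/\beta]. \label{eq:R}
\end{align}

\emph{Step 3: replacing $b$ by $\beta$.}
We claim that $|R/b-R/\beta|\le CVZ/\beta$.
Fix a small universal constant $c_0\in(0,1)$.
If $b\ge c_0\beta$, the claim follows from the first bounds in Eqs.~\eqref{eq:b} and~\eqref{eq:R}.

If $b<c_0\beta$, then $|\mu+\xi_i|=|U_i|\le|y|+C\sqrt{\tilde v}\le C\sqrt{c_0\beta}$ for all $i$.
For $c_0$ small, this forces $\beta\le4|\mu|^2$ and $|U_i|\le|\mu|/4$.
Hence $Z\ge\ip{\xi_1}{\xi_2}\ge|\mu|^2/4\ge\beta/16$.
The claim now follows from
\begin{align*}
 |R/b-R/\beta|\le|R|/b\le|g||S|+\tilde v\le CV.
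\end{align*}

\emph{Step 4: conclusion.}
By the Cauchy--Schwarz inequality and Eq.~\eqref{eq:b},
\begin{align}
 M\ge\frac{v^2}{\E b}\ge\frac{v^2}{B(1+C/\sqrt r)}. \label{eq:M}
\end{align}
Thus Eq.~\eqref{eq:Z} gives $\E[Z^2/\beta]\le CM/r$.
Since $V^2\le2\tilde v^2+CZ^2$ and $b\le C\beta$, we also have $\E[V^2/\beta]\le CM$.
Hence $\E[VZ/\beta]\le CM/\sqrt r$.
By Eqs.~\eqref{eq:gainM} and~\eqref{eq:R} and Step 3, $\Gamma(g)\ge(1-C/\sqrt r)M$.
Together with Eq.~\eqref{eq:M}, this proves the theorem.
\end{proof}

\begin{proof}[Proof for Theorem~\ref{thm:three}]
Assume $m\ge8$ and $\eta\le\varepsilon$.
The constants $C$ and $c$ do not depend on $\eta$ or $\varepsilon$.
The function $f$ is increasing, $f(\rho)/\rho$ is decreasing, and
\begin{align}
 \rho/\eta^2\le f(\rho)\le\min\{\eta^2A^2\rho,\ \eta^{-2}\}. \label{eq:f}
\end{align}
We first study $\Psi(y,x)$, where $x_k=(Y_k-\mu)/m$, and pass to the observable residuals $e$ in Step 5.
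The $x_k$ are independent and centered, and $y=\mu+\sum_kx_k$.
Write $T,N,V$ for the values at $x$, and put
\begin{align*}
 s_k=|x_k|,\quad b=|y|^2+V,\quad \rho=\frac Vb,\quad f=f(\rho),\quad
 W=\frac{\sum_ks_k^4}{V},\quad q=\frac WV,\quad \Omega=\sum_kx_kx_k^\top.
\end{align*}
A subscript $k$ on $y,S,T,N,V,b,\rho,f$ or $q$ means that $x_k$ has been replaced by $0$.
These quantities are independent of $x_k$.
We have
\begin{align}
 b_k=b-2\ip{y}{x_k},\qquad \rho_k\le3\rho,\qquad f_k\le3f. \label{eq:loo}
\end{align}
The middle bound holds because $1/\rho=1+|y|^2/V\le3+2|y_k|^2/V_k$ when $V_k>0$.
As in the leave-one-out form of Stein's method,
\begin{align}
 \E\ip{\Psi(y,x)}{S}=\E\sum_k\Bigl\langle\frac{Ty}{b}-\frac{T_ky_k}{b_k},\,x_k\Bigr\rangle+\E\sum_k\ip{fN-f_kN_k}{x_k}. \label{eq:two}
\end{align}
All terms are integrable, since $|Ty|/b\le\sqrt V$ and $|N|\le\sqrt V$.
Steps 1 and 2 bound the two sums pointwise, and there we may assume $V>0$.

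\emph{Step 1: the first sum.}
We have $Tx_k=T_kx_k$, and this vector has norm at most $V_ks_k$.
With $O=I-2yy^\top/b$, which satisfies $\|O\|\le1$, the $k$th term equals $\ip{Tx_k}{Ox_k}/b_k$.
By Eq.~\eqref{eq:loo}, replacing $b_k$ by $b$ changes it by at most $2\rho_ks_k^3/\sqrt b\le6\rho s_k^3/\sqrt b$.
Since $\sum_ks_k^3\le V\sqrt W$ and $\rho\le\eta^2f$, the total change is at most $6\eta\sqrt{\rho V\cdot fW}$.

Let $l_1\ge l_2\ge\dots$ be the eigenvalues of $\Omega$.
Those of $T\Omega$ are $l_i(V-l_i)\ge0$, and the first is the largest.
Therefore
\begin{align*}
 \sum_k\ip{Tx_k}{Ox_k}\ge\sum_il_i(V-l_i)-2l_1(V-l_1)=(V-l_1)^2-\sum_{i\ge2}l_i^2\ge\tau(\Omega)^2.
\end{align*}
So the first sum is at least $\tau(\Omega)^2/b-C\eta(\rho V+fW)$.

\emph{Step 2: the second sum.}
Put $F_k=f(V_k/(|y|^2+V_k))$.
The monotonicity properties of $f$ give $0\le F_k-fV_k/V\le fs_k^2/V$.
Since $VN=s_k^2x_k+V_kN_k$, it follows that
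\begin{align*}
 \sum_k\ip{fN-F_kN_k}{x_k}\ge fG,\qquad
 G=\sum_k\frac{s_k^2}{V}\Bigl(s_k^2-\sum_{j\ne k}\frac{s_j^2|\ip{x_j}{x_k}|}{V_k}\Bigr).
\end{align*}
It remains to replace $F_k$ by $f_k$, and we may assume $V_k>0$.
The function $y'\mapsto f(V_k/(|y'|^2+V_k))^{1/2}$ has gradient of norm at most $\eta(|y'|^2+V_k)^{-1/2}$.
We distinguish two cases.
\begin{itemize}
 \item If $s_k^2\le b/16$, then $|y'|^2+V_k\ge b/4$ on the segment from $y$ to $y_k$. Also $|N_k|^2\le\sum_{j\ne k}s_j^4/V_k\le2W$. The last bound is clear if $V_k\ge V/2$, and otherwise follows from $W\ge V/4$.
 \item If $s_k^2>b/16$, we use $|y'|^2+V_k\ge V_k\ge|N_k|^2$ and $W\ge b/256$.
\end{itemize}
Since $F_k,f_k\le3f$, both cases give $|F_k-f_k||N_k|\le C\eta s_k\sqrt{fW/b}$.
Multiplying by $s_k$ and summing yields an error of at most $C\eta\sqrt{\rho V\cdot fW}$.
Eq.~\eqref{eq:two} now gives
\begin{align}
 \E\ip{\Psi(y,x)}{S}\ge\E\frac{\tau(\Omega)^2}{b}+\E[fG]-C\eta\,\E[\rho V+fW]. \label{eq:linear}
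\end{align}

We shall need two lower bounds on $G$.
Let $\Pi_i$ be the orthogonal projection onto $x_i^\perp$.
Then
\begin{align}
 G\ge\frac{1}{4V^2}\sum_{i\ne j}s_i^4|\Pi_ix_j|^2,\qquad\text{and}\qquad
 G\ge\frac{s_k^2}{10}\quad\text{if } s_k^2>4V_k. \label{eq:G}
\end{align}
Both are clear if only one $x_k$ is nonzero, because then $G=V$.
Otherwise $G$ is a sum over unordered pairs.
A pair with $s_k\ge s_j$, and hence $V_k\le V_j$, contributes
\begin{align*}
 \frac{s_j^2s_k^2}{V}\Bigl(\frac{s_k^2-|\ip{x_j}{x_k}|}{V_k}+\frac{s_j^2-|\ip{x_j}{x_k}|}{V_j}\Bigr)
 \ge\frac{s_j^2s_k^2}{2VV_k}\min_\pm|x_j\pm x_k|^2.
\end{align*}
To see this, replace $V_j$ by $V_k$ if the second numerator is negative, and drop the second fraction otherwise.
The minimum is at least the squared distance from either vector to the line through the other, which gives the first bound in Eq.~\eqref{eq:G}.
If $s_k^2>4V_k$, the minimum is at least $s_k^2/4$ for all $j\ne k$, and $s_k^2/V\ge4/5$.
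This gives the second bound.

\emph{Step 3: the bound $\E[fW]\le C\varepsilon^{-1}\E[fG]$.}
Put $v_i=v+s_i^2$ and $\bar\rho_i=v_i/(|\mu|^2+v_i)$.
The variable $X=V+|S|^2$ satisfies $\E[X\mid x_i]\le2v_i$, and
$\rho\le X/(|y|^2+X)\le3X/(|\mu|^2+X)$.
Jensen's inequality and $f(\rho)\le f(\bar\rho_i)(1+\rho/\bar\rho_i)$ give
\begin{align}
 \E[\rho\mid x_i]\le6\bar\rho_i,\qquad \E[f\mid x_i]\le7f(\bar\rho_i). \label{eq:upper}
\end{align}
The event $\mathcal E_i=\{V_i+|S_i|^2\le4v\}$ is independent of $x_i$ and has probability at least $1/2$.
On it,
\begin{align}
 V\le4v_i,\qquad b\le12(|\mu|^2+v_i),\qquad f\ge\frac{V}{12v_i}f(\bar\rho_i). \label{eq:lower}
\end{align}
Split $\E[fW]=\sum_i\E[fs_i^4/V]$ according to whether $s_i^2>16v$.
The events $\mathcal E_i\cap\{s_i^2>16v\}$ are disjoint, and on the $i$th of them $fG\ge cf(\bar\rho_i)s_i^2$ by Eqs.~\eqref{eq:G} and~\eqref{eq:lower}.
Hence, by Eq.~\eqref{eq:upper},
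\begin{align*}
 \sum_i\E\Bigl[\frac{fs_i^4}{V};\,s_i^2>16v\Bigr]\le7\sum_i\E\bigl[f(\bar\rho_i)s_i^2;\,s_i^2>16v\bigr]\le C\E[fG].
\end{align*}
If $0<s_i^2\le16v$, then Eqs.~\eqref{eq:upper} and~\eqref{eq:lower} give $\E[f\mid x_i]\le Cv^2\E[f/V^2\mid x_i]$.
Using $1/V\le1/v+v/V^2$, we conclude that
\begin{align}
 \E[fW]\le C\E[fG]+Cv\,\E[fq]. \label{eq:fW}
\end{align}

To bound the last term, set $R_j=f_jV_j^{-2}\sum_{i\ne j}s_i^4|\Pi_ix_j|^2$.
The indices with $s_j^2\le4V_j$ have $V\le5V_j$, so their total contribution is at most $CfG$ by the first bound in Eq.~\eqref{eq:G}.
At most one index has $s_j^2>4V_j$, and for it $R_j\le3fs_j^2\le30fG$.
Thus $\sum_jR_j\le CfG$.
On the other hand, for $i\ne j$ we have $\E[|\Pi_ix_j|^2\mid(x_l)_{l\ne j}]\ge(v-w)/m\ge\varepsilon v/m$.
Therefore
\begin{align*}
 C\E[fG]\ge\frac{\varepsilon v}{m}\sum_j\E[f_jq_j].
\end{align*}
At least half of the indices satisfy both $s_j^2\le4V/m$ and $s_j^4\le4\sum_is_i^4/m$.
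For these, $m\ge8$ gives $V_j\ge V/2$ and $q_j\ge q/2$, and $b_j\le2b$ gives $f_j\ge f/4$.
Hence $m^{-1}\sum_jf_jq_j\ge fq/16$.
Substituting into Eq.~\eqref{eq:fW} completes this step.

\emph{Step 4: the bound on $\Lambda=\E[\rho V]$.}
Put $H=\sum_i\E[s_i^4/(B+s_i^2)]$.
Eqs.~\eqref{eq:upper}, \eqref{eq:lower} and~\eqref{eq:f} give
\begin{align}
 \Lambda\le6\sum_i\E[s_i^2\bar\rho_i]\le6\Bigl(\frac{v^2}{B}+H\Bigr),\qquad H\le24\,\E[\rho W]\le24\eta^2\E[fW]. \label{eq:H}
\end{align}
We claim that
\begin{align}
 \frac{v^2}{B}\le\frac{C}{\varepsilon^2}\Bigl(\E\frac{\tau(\Omega)^2}{b}+H\Bigr). \label{eq:dichotomy}
\end{align}
Let $L=\sum_i\E\min\{s_i^4/v^2,\ s_i^2/v\}$.
Since $v\le B$, we have $H\ge Lv^2/(2B)$.
So the claim holds if $L\ge c_1\varepsilon^2$, where $c_1$ is a small universal constant.

Suppose that $L<c_1\varepsilon^2$, and let $\Omega'=\sum_ix_ix_i^\top\mathbf 1\{s_i^2\le v\}$.
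The value $\tau(M)$ is the minimum of $\tr((I-\Pi)M)$ over orthogonal projections $\Pi$ of rank two.
Thus $\tau$ is monotone, and $|\tau(M)-\tau(M')|\le|\tr(M-M')|+\sqrt2\|M-M'\|_{\rm F}$, where $\|\cdot\|_{\rm F}$ is the Frobenius norm.
The matrix $\Sigma_Q/m-\E\Omega'$ is positive semidefinite with trace at most $Lv$, so $\tau(\E\Omega')\ge(\varepsilon-L)v$.
Both $\operatorname{Var}(\tr\Omega')$ and $\E\|\Omega'-\E\Omega'\|_{\rm F}^2$ are at most $Lv^2$.
For $c_1$ small, Chebyshev's inequality gives $\tau(\Omega)\ge\tau(\Omega')\ge\varepsilon v/2$ with probability at least $3/4$.
Since $\E b=B+v\le2B$, we also have $b\le8B$ with probability at least $3/4$.
This proves Eq.~\eqref{eq:dichotomy}.

Combining Eqs.~\eqref{eq:H} and~\eqref{eq:dichotomy} with Step 3 and $\eta\le\varepsilon$, we obtain
\begin{align*}
 \Lambda+\E[fW]\le\frac{C}{\varepsilon^2}\Bigl(\E\frac{\tau(\Omega)^2}{b}+\E[fG]\Bigr).
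\end{align*}
Now fix $\eta=c_2\varepsilon^2$ with $c_2$ small and universal.
Then Eq.~\eqref{eq:linear} yields
\begin{align}
 \E\ip{\Psi(y,x)}{S}\ge c\varepsilon^2\Lambda. \label{eq:positive}
\end{align}

\emph{Step 5: observable residuals.}
Let $V'=V(e)=V-|S|^2/m$ and $b'=|y|^2+V'$.
By Lemma~\ref{lem:identity}, $T(e)S=TS$, and this vector has norm at most $V'|S|$.
Using $V'|y|/b'\le\sqrt V$ and $|S|\le\sqrt{mV}$, we get
\begin{align*}
 \Bigl|\Bigl\langle\frac{T(e)y}{b'}-\frac{Ty}{b},\,S\Bigr\rangle\Bigr|\le\frac{V'|y||S|^3}{m\,b\,b'}\le\frac{\rho|S|^2}{\sqrt m}.
\end{align*}
Equip $(\R^d)^m$ with the norm $\sqrt{V(z)}$, in which $e$ and $x$ are at distance $|S|/\sqrt m$.
Direct differentiation shows that $N$ is $5$-Lipschitz.
On the segment from $e$ to $x$ we have $V(z)\le V$.
Since $|N(z)|\le\sqrt{V(z)}$ and $tf'(t)\le f(t)$, the second term of Eq.~\eqref{eq:psi} is $7f$-Lipschitz along this segment.
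By Eq.~\eqref{eq:f},
\begin{align}
 |\ip{\Psi(y,e)-\Psi(y,x)}{S}|\le8A^2\rho|S|^2/\sqrt m. \label{eq:center}
\end{align}

Next, $\rho-\rho_k=(s_k^2-2\rho_k\ip{y}{x_k})/b$, so $\sum_k|\rho-\rho_k|s_k\le7\rho\sqrt V$.
Subtracting the mean-zero terms $\rho_k\ip{S_k}{x_k}$ gives
\begin{align*}
 \E[\rho|S|^2]=\sum_k\E\bigl[\rho_ks_k^2+(\rho-\rho_k)\ip{S}{x_k}\bigr]\le3\Lambda+7\sqrt{\Lambda\,\E[\rho|S|^2]}.
\end{align*}
Hence $\E[\rho|S|^2]\le C\Lambda$.
By Eqs.~\eqref{eq:positive} and~\eqref{eq:center}, there is a universal $c_3>0$ such that
\begin{align*}
 \E\ip{\Psi(y,e)}{S}\ge c_3\varepsilon^2\Lambda\qquad\text{for all } m\ge m_0=CA^4\varepsilon^{-4}.
\end{align*}
Finally, Eq.~\eqref{eq:f} gives $|\Psi(y,e)|^2\le2\rho V+2f^2V\le4A^2\rho V$, and the Cauchy--Schwarz inequality gives $\Lambda\ge v^2/\E b\ge v^2/(2B)$.
With $\theta=c_3\varepsilon^2/(4A^2)$, we conclude that
\begin{align*}
 \Gamma\bigl(\theta\Psi(y,e)\bigr)\ge\bigl(2\theta c_3\varepsilon^2-4\theta^2A^2\bigr)\Lambda\ge\frac{c_3^2\varepsilon^4}{8A^2}\cdot\frac{v^2}{B}.
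\end{align*}
This is the assertion of the theorem.
\end{proof}

\begin{proof}[Proof for Proposition~\ref{prp:necessity}]
Averaging an estimator over the training sample does not increase its risk.
So it suffices to consider estimators $\muQ-g(Y_1,\dots,Y_m)$ with $\Gamma(g)\ge0$ throughout the class.
Part (c) is then the admissibility of the Gaussian sample mean under squared error in dimensions one and two~\cite{stein56,james}.
In (a) and (b), every batch has positive probability under some member of the class, so $g$ is defined at every batch.
We show that $g\equiv0$.

(a) Fix a cube in $\R^d$ with side length $s$.
For a vertex $z$, let $Q_p$ put mass $1-p$ on $z$ and mass $p/d$ on each of its $d$ neighbors.
Its covariance is $(ps^2/d)I+O(p^2)$, so $r(Q_p)>r$ for small $p>0$.
Letting $p\to0$ in $\Gamma(g)\ge0$ shows that $g$ vanishes on constant batches, which settles $m=1$.

For $m=2$, the coefficient of $p$ in $\Gamma(g)$ must then be nonnegative, that is,
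\begin{align*}
 \sum_{z'\text{ adjacent to }z}\Bigl(\ip{g(z,z')+g(z',z)}{z'-z}-|g(z,z')|^2-|g(z',z)|^2\Bigr)\ge0.
\end{align*}
Sum this over all vertices $z$.
The inner products cancel along each edge, so $g$ vanishes on every edge.
Any two distinct points form an edge of some cube, and therefore $g\equiv0$.

(b) On a fixed finite support, $\Gamma(g)$ is a polynomial in the probabilities.
By enlarging the support and using continuity, $\Gamma(g)\ge0$ for every finitely supported $Q$.
Point masses show that $g$ vanishes on constant batches.

Suppose $g$ vanishes on batches with fewer than $k$ distinct values, where $2\le k\le m$.
Fix $k$ points with probabilities $p_1,\dots,p_k$.
Only batches whose counts $m_1,\dots,m_k$ are all positive contribute to $\Gamma(g)$.
Integrate $\Gamma(g)$ over the simplex against $\prod_ip_i^{-1}$.
For each such batch, the resulting Dirichlet distribution gives $p_i$ the mean $m_i/m$, so the term $\ip gS$ integrates to zero.
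What remains is a nonnegative quantity equal to a combination of the values $-|g|^2$ with positive coefficients.
Hence $g$ vanishes on these batches, and induction on $k$ gives $g\equiv0$.
\end{proof}

\end{document}
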